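\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\HH}{\mathsf{H}}
\allowdisplaybreaks

\title{Linear Quadratic Output Feedback from Noisy Data in Nearly Linear Time, with Nearly Optimal Worst-Case Noise Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the discrete-time linear quadratic regulator problem when the system matrices are unknown, the state is not measured, and the available input-output record contains arbitrary bounded errors. We assume that the plant is stabilizable and observable, that the weights are positive definite, and that bounds on the observability index and on the errors are known. Instead of projecting the input-output history onto a full-rank substitute state, we penalize its regularized distance from the data. This defines an output feedback gain for every record, with no rank decision, identified model, or initial stabilizing gain.

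Three results are proved. First, for a fixed number of inputs and outputs, the gain can be computed with a number of bit operations that is nearly linear in the record length and polynomial in the number of digits. Second, let $\gamma$ be the inverse coprime-factor stability margin of the plant at the chosen lag, and let $s$ be the ratio of the error level to the excitation of its sinusoidal trajectories. With a suitable penalty weight, the gain is stabilizing whenever $\gamma s$ is below an inverse polylogarithmic threshold. Its excess cost, relative to the past energy plus the optimal cost, is then $O(\gamma^2s^2)$ up to logarithmic factors. No lower bound on the nonzero singular values of the input-output data matrix is needed. Third, the threshold and the rate are optimal in the worst case, up to the logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec1}
The linear quadratic regulator (LQR) is the basic model of optimal feedback design. Its classical solution uses the system matrices and the state. In many applications neither is available, and the controller has to be obtained from recorded inputs and outputs.

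A standard remedy is to replace the state by a window of past inputs and outputs, and to run policy iteration (PI) or value iteration (VI) on this substitute state \cite{Lewis,Rizvi}. Xie, Ni, Yang and Xu \cite{Xie} explain why the resulting data matrix is rank-deficient for multi-output plants. They project it to full row rank and obtain off-policy PI and VI algorithms with cubic cost per iteration. They name high-dimensional plants and more general noise as the main remaining problems.

The projection is an obstacle to both. It discards the shift structure of the history, so that dense matrices must be stored and factored. It also requires separating the nonzero singular values of the data from the noise, and these can be exponentially small in the plant order even when the plant is easy to control (Example \ref{ex1}). This raises two questions. Can a nearly optimal controller be computed in about the time needed to read the data? Can it tolerate about as much noise as any method can?

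This paper answers both questions with one construction. We keep the full history, treat future inputs \emph{and outputs} as free variables, and charge each window for its regularized distance from the data. The resulting problem is a banded Toeplitz system whose condition number is controlled by the designer. The main work is to show that its first move, applied as feedback to the true plant, is stabilizing and nearly optimal.

\subsection{Related Works}
\textbf{(i) Substitute States.}
History-based and filter-based substitute states appear in \cite{Lewis,Rizvi}. Their redundancy is removed by row selection in \cite{Alsalti} and by projection in \cite{Xie}. Recent continuous-time developments include \cite{Chen,Li}. These learning methods work with dense value or data matrices, and their guarantees rest on rank conditions.

\textbf{(ii) Control from Noisy Input-Output Data.}
Robust controllers can be obtained from matrix inequalities \cite{Waarde,Kristovic}. Certainty equivalence has an excess cost that is quadratic in a sufficiently small error of the state-space matrices \cite{Mania}. For stable plants, impulse-response estimation followed by robust design gives end-to-end guarantees \cite{Zheng}. The view that the graph of the plant is the object to be learned goes back to robust stabilization and worst-case identification \cite{Glover,Makila}. Our penalty uses the slack and ridge terms of regularized data-driven predictive control \cite{DeePC,Berberich}, which we apply to every window of an infinite horizon.

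\textbf{(iii) Spectral Factorization and Fast Linear Algebra.}
Solving stationary quadratic problems by spectral factorization is classical \cite{Whittle}. The symbol of our penalty is the inverse of a regularized Capon spectrum \cite{Capon}, whose fast evaluation is due to Musicus \cite{Musicus}. Our algorithm uses displacement rank \cite{KKM}, compression and homotopic inversion \cite{Pan}, and a variant of cyclic reduction for banded Toeplitz systems \cite{Bini}. These computational ideas are not new. We prove the finite-precision statements that we need.

\subsection{Comparisons and Contributions}
The results on control performance hold under Assumption \ref{as1}. They involve a robustness constant $\gamma$ of the plant and a noise-to-excitation ratio $s$ of the experiment, both defined in Subsection \ref{sec2_2}. The record has length $T$, the history has length $L$, and $d$ is the number of inputs plus outputs.
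\begin{itemize}
\item[(i)] For every record with $b$-bit entries and parameters, the gain is computed to accuracy $\epsilon$ in $T\cdot\poly(d,b,\log T,\log(1/\epsilon))$ bit operations (Theorem \ref{thm1}).

This count includes preprocessing, all iterations and rounding. For a plant of order $n$ with $m$ inputs, a record of length $T=O(mn)$ can suffice. By comparison, the bound in \cite{Xie} is cubic in $(m+1)n$ for each iteration.

\item[(ii)] With penalty weight $\gamma/s\geq4$, the gain is stabilizing if $\gamma s\ln^2(L\gamma/s)\leq1/175$. Up to rounding, its excess cost is then $O(\gamma^2s^2\ln^2(L\gamma/s))$ times the sum of the past energy and the optimal cost (Theorem \ref{thm2}).

The robustness results of \cite{Xie} are local and involve the pseudo-inverse of the data matrix. Here all hidden constants are absolute. The plant may be unstable, need not be controllable, and has unknown order.

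\item[(iii)] In the worst case, no linear time-invariant (LTI) controller chosen from the record is stabilizing once $\gamma s\geq32$. Below this level, every method has relative excess cost of order at least $\gamma^2s^2$ (Theorem \ref{thm3}, for $\gamma\geq48$).

Thus only the logarithmic factors and absolute constants in (ii) can be improved. To our knowledge, no earlier method combines this noise tolerance with nearly linear running time.
\end{itemize}

Section \ref{sec2} formulates the problem. Section \ref{sec3} defines the gain, and Section \ref{sec4} computes it. Section \ref{sec5} proves the upper and lower bounds on performance. Section \ref{sec6} gives examples, and Section \ref{sec7} concludes.

\textbf{Notations.}
$\Vert\cdot\Vert$ is the Euclidean, spectral or $\ell_2$ norm. $X^\HH$ is the conjugate transpose, and $\jj=\sqrt{-1}$. For a signal $w$, the vector $w_{[i,k]}$ stacks $w_i,\dots,w_k$, and $\mathcal H_L(w_{[0,T-1]})$ has the columns $w_{[t,t+L-1]}$, $0\leq t\leq T-L$. A real rational transfer matrix $\mathsf G(z)=\sum_{k\geq0}G_kz^{-k}$ acts by $(\mathsf Gw)_t=\sum_kG_kw_{t-k}$. It is \emph{stable} if its poles lie in the open unit disc, and $\Vert\mathsf G\Vert_\infty$ is its largest norm on the unit circle. A \emph{$b$-bit number} is an integer multiple of $2^{-b}$ of modulus at most $2^b$. Finally, $\poly$ denotes a universal polynomial.

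\section{Problem Formulation and Preliminaries}\label{sec2}
This section states the problem, defines the two constants that govern it, and recalls two classical theorems.

\subsection{Problem Formulation}
Consider the system and cost
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t,\qquad J=\sum_{t\geq0}\big(y_t^\top Qy_t+u_t^\top Ru_t\big),
\end{equation}
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The matrices $A,B,C$ and the order $n$ are unknown.

\begin{assumption}\label{as1}
The pair $(A,B)$ is stabilizable, the pair $(A,C)$ is observable with observability index $\ell$, and $Q$ and $R$ are positive definite. An integer $N\geq\ell$, called the lag, is given.
\end{assumption}

We rescale inputs and outputs so that $Q=I$ and $R=I$, and measure everything in these units. Put
\[
w_t:=[u_t^\top,y_t^\top]^\top\in\mathbb R^d,\qquad L:=2N,\qquad \xi_t:=w_{[t-L,t-1]}.
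\]
Let $\mathcal V\subseteq\mathbb R^{dL}$ be the space of all length-$L$ windows of trajectories of (\ref{sys}). A history $\xi_0\in\mathcal V$ determines $x_0$. We write $J^*(\xi_0)$ for the optimal state feedback cost from $x_0$, and $J(\xi_0,K)$ for the cost of $u_t=K\xi_t$. The gain $K$ is \emph{stabilizing} if the closed-loop state $(x_t,\xi_t)$ tends to zero from every initial value, whether or not $x_0$ and $\xi_0$ are compatible.

The record $w^{rec}_{[0,T-1]}$ is a corrupted version of a trajectory $w^{ex}$ of (\ref{sys}). We assume only that, for a known $\delta>0$,
\begin{equation}\label{noise}
\Vert\Xi-\Xi^{ex}\Vert\leq\delta,\qquad \Xi:=\mathcal H_L(w^{rec}_{[0,T-1]}),\quad\Xi^{ex}:=\mathcal H_L(w^{ex}_{[0,T-1]}).
\end{equation}

\begin{problem}\label{P1}
Using the record, compute a stabilizing gain $K$ for which $J(\xi_0,K)$ is close to $J^*(\xi_0)$.
\end{problem}

\begin{remark}
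Model (\ref{noise}) covers errors in both inputs and outputs. It also covers process noise $n_t$ during the experiment. Indeed, let $A+BK_x$ be Schur and let $\tilde x_{t+1}=(A+BK_x)\tilde x_t+n_t$ with $\tilde x_0=0$. Subtracting $(K_x\tilde x_t,C\tilde x_t)$ from the disturbed input-output signal leaves an exact trajectory.
\end{remark}

Let $P^*$ be the stabilizing solution of the Riccati equation of (\ref{sys}), and put $\Lambda:=I+B^\top P^*B$ and $K_x^*:=-\Lambda^{-1}B^\top P^*A$. For any input define $q_t:=\Lambda^{1/2}(u_t-K_x^*x_t)$. Then, on $t\geq0$,
\begin{equation}\label{M}
w=w^*+\mathsf Mq,\qquad
\mathsf M(z):=\left(\begin{bmatrix}I\\0\end{bmatrix}+\begin{bmatrix}K_x^*\\C\end{bmatrix}(zI-A-BK_x^*)^{-1}B\right)\Lambda^{-1/2},
\end{equation}
where $w^*$ is the optimal trajectory from $x_0$. If $w$ or $q$ is square summable, then $x_t\to0$, and completing squares gives
\begin{equation}\label{pyth}
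\Vert w\Vert^2=x_0^\top P^*x_0+\Vert q\Vert^2 .
\end{equation}
In particular, $\mathsf M$ is an isometry, and $w^*$ is orthogonal to $\mathsf Mq$ for all $q\in\ell_2$.

\subsection{Robustness and Excitation}\label{sec2_2}
\begin{definition}[Robustness Constant]\label{def1}
A number $\gamma$ is a robustness constant of system (\ref{sys}) at lag $N$ if there are a $p\times d$ matrix $\mathsf R(z)=\sum_{k=0}^NR_kz^{-k}$ and a stable $d\times p$ matrix $\mathsf F$ such that:
\begin{itemize}
\item[(i)] $R_0=[0,R_y]$, and $(\mathsf Rw)_t=0$ for every trajectory on $[t-N,t]$;
\item[(ii)] $\mathsf R\mathsf F=I_p$, and the first $m$ rows of $F_0$ vanish;
\item[(iii)] $\Vert\mathsf R\Vert_\infty\leq1$ and $\Vert\mathsf F\Vert_\infty\leq\gamma$.
\end{itemize}
\end{definition}

Here $\mathsf R$ is a difference equation of the plant, and $\mathsf F$ is a closed-loop response to an error in that equation. Conditions (ii) and (iii) imply that $R_y$ is invertible and that $\gamma\geq1$. By scaling, any pair satisfying (i) and (ii) gives the robustness constant $\Vert\mathsf R\Vert_\infty\Vert\mathsf F\Vert_\infty$. The algorithm will use neither $\mathsf R$ nor $\mathsf F$.

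For $\zeta\in\mathbb C^{dL}$ define the Hermitian form
\[
c(\zeta)^2:=\min_g\big\{\delta^2\Vert g\Vert^2+\Vert\zeta-\Xi^{ex}g\Vert^2\big\}.
\]
It is small when $\zeta$ is well represented in the exact data. Let $v(\omega)$ stack the blocks $e^{\jj i\omega}I_d$, $0\leq i<L$. A \emph{sinusoidal window} is a vector $v(\omega)a$ with $a=[a_u^\top,(Cx)^\top]^\top$ and $e^{\jj\omega}x=Ax+Ba_u$.

\begin{definition}[Noise-to-Excitation Ratio]\label{def2}
A number $s>0$ is a noise-to-excitation ratio if $c(\zeta)\leq s\Vert\zeta\Vert$ for every sinusoidal window $\zeta$.
\end{definition}

\begin{lemma}\label{le1}
Under Assumption \ref{as1}, the following assertions hold.
\begin{itemize}
\item[(a)] A finite robustness constant exists.
\item[(b)] Suppose $\mathrm{im}(\Xi^{ex})=\mathcal V$, and let $\sigma$ be the smallest nonzero singular value of $\Xi^{ex}$. Then $c(\zeta)\leq(\delta/\sigma)\Vert\zeta\Vert$ on the complex span of $\mathcal V$, so one may take $s=\delta/\sigma$.
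\item[(c)] Suppose the exact experiment starts at rest and applies $u=\mathsf K^0w+r$ with $\Vert r_t\Vert\leq1$, where $\mathsf K^0$ is stable, strictly proper and internally stabilizing. Write $w^{ex}=\Psi r$ and $\tau:=\sum_{k>L}\Vert\Psi_k\Vert$. If $\mathcal H_{2L}(r_{[0,T-1]})$ has full row rank and smallest singular value $\sigma_r$, one may take
\[
s=\sqrt2\,(1+\Vert\mathsf K^0\Vert_\infty)\,(\delta+2\tau\sqrt{LT})/\sigma_r .
\]
\end{itemize}
\end{lemma}
\begin{proof}
For (a), choose $L_o$ with $(A-L_oC)^\ell=0$, and put
\[
\mathsf R=[0,I]-C(zI-A+L_oC)^{-1}[B,L_o],\qquad
\mathsf F=\begin{bmatrix}0\\I\end{bmatrix}+\begin{bmatrix}K_x^*\\C\end{bmatrix}(zI-A-BK_x^*)^{-1}L_o .
\]
Then $\mathsf Rw$ is the residual of a deadbeat observer, which gives (i). When this observer is driven by $\mathsf Fe$, its state equals that of $\mathsf F$ and its residual is $e$. This gives (ii).

For (b), take $g=(\Xi^{ex})^\dagger\zeta$.

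For (c), let $\zeta=v(\omega)a$ be a sinusoidal window of norm one, and put $c_0:=1+\Vert\mathsf K^0\Vert_\infty$. The vector $\hat r:=a_u-\mathsf K^0(e^{\jj\omega})a$ satisfies $\Vert\hat r\Vert\leq c_0/\sqrt L$, and internal stability gives $a=\Psi(e^{\jj\omega})\hat r$. Choose $g$, supported on $L\leq t\leq T-L$, such that
\[
\sum_tg_tr_{t+i}=e^{\jj i\omega}\hat r\quad(-L\leq i<L),\qquad \Vert g\Vert\leq\sqrt2c_0/\sigma_r .
\]
Block $i$ of $\Xi^{ex}g-\zeta$ equals $\sum_{k>L}\Psi_k\big(\sum_tg_tr_{t+i-k}-e^{\jj(i-k)\omega}\hat r\big)$, where $r$ is zero at negative times. Since $\sigma_r\leq\sqrt T$, its norm is at most $\tau(\sqrt T\Vert g\Vert+\Vert\hat r\Vert)\leq2\sqrt2\,\tau c_0\sqrt T/\sigma_r$. Now use $c(\zeta)\leq\delta\Vert g\Vert+\Vert\zeta-\Xi^{ex}g\Vert$.
\end{proof}

By Willems' Fundamental Lemma \cite{Willems}, the hypothesis of (b) holds if $(A,B)$ is controllable and the input is persistently exciting of order $L+n$. Assertion (c) involves no measure of controllability. For a stable plant it applies with $\mathsf K^0=0$.

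\begin{remark}
For long lags, $\gamma$ is a familiar quantity. Let $\mathsf U\mathsf R$ be the normalized left coprime factorization of the plant, with $\mathsf U$ and $\mathsf U^{-1}$ stable. A strictly proper controller with Glover--McFarlane margin $b_0$ \cite{Glover} provides a right inverse $\tilde{\mathsf F}$ of $\mathsf U\mathsf R$ as in (ii), with norm $1/b_0$. Let $\mathsf U^{(k)}$ be the truncations of the series of $\mathsf U$. The pairs $(\mathsf U^{(k)}\mathsf R,\tilde{\mathsf F}\mathsf U(\mathsf U^{(k)})^{-1})$ show that every $\gamma>1/b_0$ is a robustness constant for all large $N$.
\end{remark}

\subsection{Two Classical Theorems}
\begin{lemma}[Spectral Factorization \cite{Hannan}]\label{FR}
Let $\Phi(\omega)=\sum_{|k|<L}\Phi_ke^{-\jj k\omega}$ have real coefficients and be positive definite for all $\omega$. Then $\Phi=\Theta^\HH\Theta$ on the unit circle, where $\Theta(z)=\sum_{k=0}^{L-1}\Theta_kz^{-k}$ is real and square and has a stable inverse.
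\end{lemma}

\begin{lemma}[Nehari--Page Theorem \cite{Page}]\label{Nehari}
Let $\mathsf G$ be stable. Suppose $\sum_{t\geq0}\Vert(\mathsf Gq)_t\Vert^2\leq h^2\Vert q\Vert^2$ for all $q$ with finite support in $t<0$. Then there is a matrix function on the unit circle, bounded in norm by $h$, whose Fourier coefficient at $e^{-\jj k\omega}$ is $G_k$ for every $k\geq1$.
\end{lemma}

\section{Output Feedback without Projection}\label{sec3}
This section defines the gain and relates the problem that it solves to the true LQR problem.

\subsection{The Penalized Problem}
Define from the record
\[
W:=(I+\delta^{-2}\Xi\Xi^\top)^{-1},\qquad\text{so that}\qquad
\zeta^\HH W\zeta=\min_g\big\{\delta^2\Vert g\Vert^2+\Vert\zeta-\Xi g\Vert^2\big\}.
\]
Fix a penalty weight $\beta\geq4$. For a history $\xi_0$ followed by an \emph{arbitrary} square-summable sequence $w=(w_t)_{t\geq0}$ in $\mathbb R^d$, put
\[
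\mathcal J(\xi_0,w):=\Vert w\Vert^2+\mathcal P(\xi_0,w),\qquad
\mathcal P(\xi_0,w):=\frac\beta L\sum_{t\geq1}\xi_t^\top W\xi_t .
\]
Let $\mathcal J^*(\xi_0)$ be the minimum over $w$.

\begin{definition}[Penalized Gain]\label{def3}
The penalized gain $K$ maps $\xi_0$ to the input $u_0$ of the minimizer of $\mathcal J(\xi_0,\cdot)$.
\end{definition}

Let $W_{ii'}$, $0\leq i,i'<L$, be the $d\times d$ blocks of $W$. The symbol of the penalized problem is
\begin{equation}\label{Phi}
\Phi(\omega):=I+\frac\beta Lv(\omega)^\HH Wv(\omega)=\sum_{|k|<L}\Phi_ke^{-\jj k\omega},\qquad
\Phi_k=\mathbf 1_{k=0}I+\frac\beta L\sum_{i-i'=k}W_{ii'} .
\end{equation}
Since $0\prec W\preceq I$, every record satisfies
\begin{equation}\label{cond}
I\preceq\Phi(\omega)\preceq\kappa I,\qquad\kappa:=1+\beta .
\end{equation}
Let $\Theta$ be the factor in Lemma \ref{FR}. After left multiplication by an orthogonal matrix, $\Theta_0$ is lower triangular. Denote its leading $m\times m$ block by $\Theta_{uu}$. Superscripts $u$ and $y$ denote the first $m$ and the last $p$ rows.

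\begin{lemma}\label{le2}
The minimizer exists and is unique. For all $\xi_0$ and $w\in\ell_2$,
\begin{equation}\label{square}
\mathcal J(\xi_0,w)=\mathcal J^*(\xi_0)+\sum_{t\geq0}\Vert(\Theta w)_t\Vert^2 .
\end{equation}
Moreover, $(\Theta^uw)_t=\Theta_{uu}(u_t-K\xi_t)$ for every signal $w$.
\end{lemma}
\begin{proof}
Extend the signal by zero for $t<-L$. Parseval's identity gives
\begin{equation}\label{toep}
\sum_{t\in\mathbb Z}\Big(\Vert w_t\Vert^2+\frac\beta L\xi_{t+1}^\top W\xi_{t+1}\Big)
=\sum_{t,t'}w_t^\top\Phi_{t-t'}w_{t'}=\sum_{t\in\mathbb Z}\Vert(\Theta w)_t\Vert^2 .
\end{equation}
In the first and last sums, the terms with $t<0$ depend only on $\xi_0$. Hence $\mathcal J(\xi_0,w)-\sum_{t\geq0}\Vert(\Theta w)_t\Vert^2$ does not depend on $w$. The recursion $(\Theta w)_t=0$, $t\geq0$, has a unique solution, which is square summable because $\Theta^{-1}$ is stable. This solution is the minimizer. Since $\Theta_0^u=[\Theta_{uu},0]$, the first $m$ rows of the recursion at $t=0$ determine $u_0=K\xi_0$. This gives the last assertion.
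\end{proof}

\subsection{Comparison with the True Problem}
The next lemma shows that true trajectories pay a small penalty, and that leaving the true dynamics gains little.

\begin{lemma}\label{le3}
Let Assumption \ref{as1} and (\ref{noise}) hold, and let $\gamma$ and $s$ be as in Definitions \ref{def1} and \ref{def2}.
\begin{itemize}
\item[(a)] $\zeta^\HH W\zeta\leq3c(\zeta)^2$ for all $\zeta$. Every square-summable trajectory $w$ of (\ref{sys}) on $\mathbb Z$ satisfies
\[
\frac\beta L\sum_{t\in\mathbb Z}\xi_t^\top W\xi_t\leq3\beta s^2\Vert w\Vert^2 .
\]
\item[(b)] For every $\xi_0\in\mathcal V$ and every $w\in\ell_2$, there is a trajectory $\tilde w$ of (\ref{sys}) continuing $\xi_0$ such that
\[
\tilde u_0=u_0,\qquad\Vert\tilde w\Vert^2\leq(1+4\gamma^2/\beta)\,\mathcal J(\xi_0,w).
\]
\item[(c)] $J^*(\xi_0)\leq\gamma^2\Vert\xi_0\Vert^2$ for every $\xi_0\in\mathcal V$.
\end{itemize}
\end{lemma}
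\begin{proof}
The first part of (a) follows from $\Vert\zeta-\Xi g\Vert^2\leq2\Vert\zeta-\Xi^{ex}g\Vert^2+2\delta^2\Vert g\Vert^2$. For the second, the state of the trajectory is square summable by observability. Taking Fourier transforms in (\ref{sys}) shows that $v(\omega)\hat w(\omega)$ is a sinusoidal window for almost every $\omega$. Its squared norm is $L\Vert\hat w(\omega)\Vert^2$, and Parseval's identity gives the claim.

For (b), put $e_t:=(\mathsf Rw)_t$ for $t\geq0$ and $e_t:=0$ for $t<0$. Let $\mathcal T$ be the matrix that maps a window $w_{[t-L,t-1]}$ to the $N$ residuals $(\mathsf Rw)_{t-N},\dots,(\mathsf Rw)_{t-1}$. It is a section of the convolution operator $\mathsf R$, so $\Vert\mathcal T\Vert\leq1$. Moreover, $\mathcal T\Xi^{ex}=0$. Hence, for all $\zeta$ and $g$,
\[
\Vert\mathcal T\zeta\Vert=\Vert\mathcal T(\zeta-\Xi^{ex}g)\Vert\leq\Vert\zeta-\Xi g\Vert+\delta\Vert g\Vert ,
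\]
and therefore $\Vert\mathcal T\zeta\Vert^2\leq2\zeta^\top W\zeta$. Each $e_t$ with $t\geq0$ occurs in $\mathcal T\xi_{t+1},\dots,\mathcal T\xi_{t+N}$. Since $L=2N$, we obtain $\mathcal P(\xi_0,w)\geq\frac\beta4\Vert e\Vert^2$.

Define $\tilde w:=w-\mathsf Fe$. It has the same history and the same first input as $w$, and $(\mathsf R\tilde w)_t=0$ for $t\geq0$. The response of the plant to $\tilde u$ satisfies the same recursion, which determines the output because $R_y$ is invertible. Thus $\tilde w$ is a trajectory. Finally,
\[
\Vert\tilde w\Vert^2\leq(\Vert w\Vert+\gamma\Vert e\Vert)^2\leq(1+4\gamma^2/\beta)\big(\Vert w\Vert^2+\tfrac\beta4\Vert e\Vert^2\big).
\]

For (c), apply this construction to $w=0$. Then $\Vert e\Vert\leq\Vert\xi_0\Vert$, so $\Vert\tilde w\Vert\leq\gamma\Vert\xi_0\Vert$.
\end{proof}

\section{Value Iteration in Nearly Linear Time}\label{sec4}
This section computes the penalized gain. It makes no assumption on the origin of the record.

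\subsection{Arithmetic with Displacement Generators}
Let $\nu:=dL$, let $S$ be the $\nu\times\nu$ down-shift by one block of size $d$, and put $\nabla X:=X-SXS^\top$. Then
\begin{equation}\label{rec}
X=\sum_{k=0}^{L-1}S^k(\nabla X)(S^\top)^k,\qquad\tfrac12\Vert\nabla X\Vert\leq\Vert X\Vert\leq L\Vert\nabla X\Vert .
\end{equation}
A \emph{generator of width $r$} for $X$ is a pair of $\nu\times r$ matrices $U,V$ with $\nabla X=UV^\top$. For invertible $X$, comparing the two Schur complements of $\left[\begin{smallmatrix}X&S^\top\\S&X^{-1}\end{smallmatrix}\right]$ gives the identity of \cite{KKM}:
\begin{equation}\label{kkm}
\rank(\nabla X^{-1})=\rank(X-S^\top XS)\leq\rank(\nabla X)+2d .
\end{equation}
The inequality follows by expanding $S^\top(\nabla X)S$, since $I-S^\top S$ has rank $d$.

\begin{lemma}\label{le4}
Let $X,Y$ be given by generators of width $r$ with $b$-bit entries. Each of the following can be computed in $L\cdot\poly(d,r,b,\log L)$ bit operations.
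\begin{itemize}
\item[(a)] The exact product of $X$ with a $b$-bit vector, and exact generators of $X^\top$, $X+Y$ and $XY$. These have width at most $2r+d$ and $O(b+\log(\nu r))$-bit entries.
\item[(b)] (Compression.) Suppose $\Vert X-X_0\Vert\leq\eta$ and $\rank(\nabla X_0)\leq r_0$, for given $\eta\in[2^{-b},1]$ and $r_0\leq r$. The output is a generator of width $r_0$, with $O(\log(\nu(1+\Vert X_0\Vert)/\eta))$-bit entries, of a matrix within $2^{r_0+3}\nu^2\eta$ of $X_0$.
\item[(c)] (Inversion.) Suppose $\Vert X\Vert,\Vert X^{-1}\Vert\leq2^b$. The output is a generator, with width and bit length $\poly(d,r,b,\log L)$, of a matrix within $2^{-b}$ of $X^{-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By (\ref{rec}), a product with a vector consists of $O(dr)$ convolutions of length $L$. Fast integer multiplication performs these exactly within the stated time \cite{Gathen}. Sums and transposes are immediate. Products follow from
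\[
\nabla(XY)=(\nabla X)Y+SXS^\top(\nabla Y)-SX(I-S^\top S)YS^\top .
\]

(b) The $(r_0+1)$-th singular value of $\nabla X=UV^\top$ is at most $2\eta$. Run $r_0$ steps of Gram--Schmidt on its columns, always selecting a column with largest residual, and stop early if all residuals vanish. Inner products of columns are obtained from $U^\top U$ and the rows of $V$. Squared residuals are ratios of Gram determinants of order at most $r_0+1$. The selection can therefore be done exactly within the stated time.

Let $\rho$ be the largest remaining residual. If $\rho>0$, select its column as well. The triangular factor of the $r_0+1$ selected columns is a diagonal matrix with entries at least $\rho$, times a unit triangular matrix with entries of modulus at most one. The inverse of the latter has absolute row and column sums at most $2^{r_0}$. Hence $\rho\leq2^{r_0+1}\eta$.

Let $O$ consist of the first $r_0$ orthonormalized columns, padded with zeros after an early stop. Then $\Vert\nabla X-OO^\top\nabla X\Vert\leq\sqrt\nu\,2^{r_0+1}\eta$. Round $O$ and $O^\top\nabla X$ so that their product changes by at most $\eta$. The new displacement is within $(\sqrt\nu\,2^{r_0+1}+3)\eta$ of $\nabla X_0$, and (\ref{rec}) gives the claim.

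(c) Put $H_\tau:=\tau(X^\top X+\tau I)^{-1}$. Then $\Vert H_\tau\Vert\leq1$, and by (a) and (\ref{kkm}), $\rank(\nabla H_\tau)\leq r_0:=2r+4d$ for all $\tau>0$. Furthermore,
\[
H_{\tau_0}=\sum_{k\geq0}(-X^\top X/\tau_0)^k\quad\text{for }\tau_0=2^{2b+1},\qquad
H_{\tau/2}=\sum_{k\geq1}2^{-k}H_\tau^k .
\]
Start at $\tau_0$ and halve $\tau$ until $\tau_1=2^{-6b-1}$. At each stage, keep $k_1$ terms of the series, with $k_1$ a power of two, and compress the result to width $r_0$. Repeated squaring evaluates a truncated geometric series with $O(\log k_1)$ operations from (a), so widths and bit lengths grow only by a factor polynomial in $k_1$ before compression.

The truncated second series is $8$-Lipschitz on the ball of radius $3/2$. One stage thus changes an error $\eta\leq1/2$ into at most $2^{r_0+3}\nu^2(8\eta+2^{-k_1})$. There are $8b+2$ halvings, so $k_1=O(b(r_0+\log\nu))$ keeps all errors below $2^{-8b-2}$. Since $\Vert\tau_1^{-1}H_{\tau_1}X^\top-X^{-1}\Vert\leq\tau_12^{5b}=2^{-b-1}$, one more product finishes the computation.
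\end{proof}

\subsection{Horizon Doubling}
Group time into segments of length $L$, and define
\[
D:=[\Phi_{i-i'}]_{0\leq i,i'<L},\qquad\Omega:=[\Phi_{L+i-i'}]_{0\leq i,i'<L}.
\]
For $1\leq h\leq\infty$, let $\mathbf T_h$ be the section of the Toeplitz form (\ref{toep}) on $h$ segments. It is block tridiagonal, with $D$ on the diagonal, $\Omega$ below it and $\Omega^\top$ above it. By (\ref{cond}), $I\preceq\mathbf T_h\preceq\kappa I$ and $\Vert\Omega\Vert\leq\kappa$. Let $X_h$, $Y_h$, $Z_h$ be the blocks $(1,1)$, $(h,h)$, $(h,1)$ of $\mathbf T_h^{-1}$; for $h=\infty$ only $X_h$ is used.

The history enters the future part of (\ref{toep}) only through $\Omega\xi_0$ in the first segment. Hence
\begin{equation}\label{K}
K=-[I_m,0]\,X_\infty\Omega .
\end{equation}
Replacing $X_\infty$ by $X_h$ gives the first move of the penalized problem in which $w_t=0$ for $t\geq hL$. This is the gain after $hL$ steps of VI.

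\begin{lemma}\label{le5}
For every finite $h$, the following assertions hold.
\begin{itemize}
\item[(a)] $X_h,Y_h,Z_h$ have norm at most $1$, and their displacements have rank at most $4d$.
\item[(b)] The matrix $\Gamma:=(I-Y_h\Omega^\top X_h\Omega)^{-1}$ exists, $\Vert\Gamma\Vert\leq\kappa$, and
\begin{equation}\label{double}
\begin{aligned}
X_{2h}&=X_h+Z_h^\top\Omega^\top X_h\Omega\Gamma Z_h,\\
Y_{2h}&=Y_h+Z_h\Omega\Gamma Y_h\Omega^\top Z_h^\top,\qquad Z_{2h}=-Z_h\Omega\Gamma Z_h .
\end{aligned}
\end{equation}
\item[(c)] $\Vert X_h-X_\infty\Vert\leq2e^{-h/\kappa}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The norm bound follows from $\mathbf T_h\succeq I$. Since $\mathbf T_h$ is Toeplitz with $d\times d$ blocks, the equality in (\ref{kkm}), for the shift of size $h\nu$, shows that the displacement of $\mathbf T_h^{-1}$ has rank at most $2d$. The displacement of a corner agrees with the same corner of that displacement, except in its first $d$ rows and columns.

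(b) Solve a system with matrix $\mathbf T_{2h}$ whose right-hand side is $f$ in the first segment, $g$ in the last, and zero elsewhere. Treating the two halves separately shows that the segments $a_i$ of the solution satisfy
\begin{align*}
a_1&=X_hf-Z_h^\top\Omega^\top a_{h+1},& a_h&=Z_hf-Y_h\Omega^\top a_{h+1},\\
a_{h+1}&=Z_h^\top g-X_h\Omega a_h,& a_{2h}&=Y_hg-Z_h\Omega a_h .
\end{align*}
The matrix $Y_h^{-1}-\Omega^\top X_h\Omega$ is the Schur complement of $\mathbf T_{2h}$ onto segment $h$, so it is at least $I$. Also $Y_h\succeq\kappa^{-1}I$. Hence $\Gamma=(Y_h^{-1}-\Omega^\top X_h\Omega)^{-1}Y_h^{-1}$ has norm at most $\kappa$. Elimination gives $a_h=\Gamma(Z_hf-Y_h\Omega^\top Z_h^\top g)$, and (\ref{double}) follows.

(c) Expand $\mathbf T_h^{-1}=\kappa^{-1}\sum_{k\geq0}(I-\mathbf T_h/\kappa)^k$, and likewise for $\mathbf T_\infty$. By tridiagonality, the $(1,1)$ blocks of the terms agree for $k<h$. Each remainder has norm at most $(1-1/\kappa)^h$.
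\end{proof}

\begin{algorithm}[h]
\caption{Output-Feedback Value Iteration with Horizon Doubling}\label{al1}
\begin{algorithmic}
\State \textbf{Data Collection:} obtain the record $w^{rec}_{[0,T-1]}$ and the error bound $\delta$.
\State \textbf{Initialization:} choose $\beta\geq4$ and $\epsilon\in(0,1/10]$. Put $\epsilon':=\epsilon/\sqrt{L\kappa}$.
\State Compute generators of $\Xi\Xi^\top$ and $W$, then the coefficients $\Phi_k$ and generators of $D$ and $\Omega$.
\State Set $h=1$ and $X_1=Y_1=Z_1=D^{-1}$.
\While{$h<\kappa\ln(4\kappa/\epsilon')$}
\State (i) Doubling: evaluate (\ref{double}) on generators.
\State (ii) Compression: reduce the three generators to width $4d$, and replace $h$ by $2h$.
\EndWhile
\State \Return $\hat K=-[I_m,0]X_h\Omega$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Nearly Linear Time]\label{thm1}
Let $T\geq L$, and let $\delta$, $\beta$ and the entries of the record be $b$-bit numbers. Algorithm \ref{al1} can be implemented deterministically in
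\[
T\cdot\poly\big(d,b,\log T,\log(1/\epsilon)\big)
\]
bit operations, so that its output satisfies $\Vert\hat K-K\Vert\leq\epsilon/\sqrt{L\kappa}$.
\end{theorem}
\begin{proof}
Write $w$ for the record. For $i,i'\geq1$, block $(i,i')$ of $\nabla(\Xi\Xi^\top)$ is
\[
w_{T-L+i}w_{T-L+i'}^\top-w_{i-1}w_{i'-1}^\top .
\]
The first block row and column are correlations of length $T$. This gives an exact generator of width $2d+2$ within the stated time.

The matrix $\delta^2I+\Xi\Xi^\top$ and its inverse have norms $2^{O(b+\log(dT))}$. Lemma \ref{le4}(c) therefore gives $W$ to any accuracy $\eta$, at cost $L\cdot\poly(d,b,\log T,\log(1/\eta))$. If $\nabla W=UV^\top$ and $U_i,V_i$ are the block rows, then (\ref{rec}) gives
\[
\sum_{i-i'=k}W_{ii'}=\sum_{i=k}^{L-1}(L-i)\,U_iV_{i-k}^\top\qquad(k\geq0).
\]
These are again correlations, and $\Phi_{-k}=\Phi_k^\top$. We obtain generators of width $2d$ for $D$ and $\Omega$, with errors at most $2L\beta\eta$.

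The loop runs $k_*=O(\log\kappa+\log\log(1/\epsilon'))$ times. By Lemma \ref{le5}(c), exact arithmetic would return $K$ with error at most $\epsilon'/2$. The update (\ref{double}) has a fixed number of sums and products and one inverse, and all its exact factors have norm at most $\kappa$. For an absolute constant $c_1$, it is therefore $(2\kappa)^{c_1}$-Lipschitz within distance $(2\kappa)^{-c_1}$ of the exact arguments. The same holds for the inversion of $D$.

By Lemma \ref{le5}(a), Lemma \ref{le4}(b) applies with $r_0=4d$ after every update. If each inversion is carried out to the current error level, one pass multiplies the error bound by $2^{O(d+\log(\nu\kappa))}$. It suffices to choose
\[
\log(1/\eta)=O\big(k_*(d+\log(\nu\kappa))+\log(1/\epsilon')\big).
\]
Compression resets the widths and bit lengths in every pass, so each pass has the cost given by Lemma \ref{le4}. The output needs $2m$ products with vectors.
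\end{proof}

\subsection{Why Is the Algorithm Fast?}
Three features act together. The history is not projected, so every matrix is stored as a few vectors. The horizon doubles, so the number of passes is logarithmic in $\beta$. Finally, every inverted matrix is regularized by $\delta$ or obeys a bound derived from (\ref{cond}), so the working precision does not depend on how close $\Xi$ is to losing rank.

\section{Robustness Analysis and Further Discussions}\label{sec5}
This section applies the computed gain to the true plant and shows that the resulting bounds are nearly sharp.

\subsection{Robustness Analysis}
Throughout this subsection, Assumption \ref{as1} and (\ref{noise}) hold, $\gamma$ is a robustness constant, and $s$ is a noise-to-excitation ratio. Put
\[
\theta:=\frac{4\gamma^2}{\beta}+3\beta s^2,\qquad\lambda:=\ln(L\beta).
\]
Note that $\lambda>2$, because $L\geq2$ and $\beta\geq4$.

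\begin{theorem}[Stability and Near-Optimality]\label{thm2}
Suppose $\theta\lambda^2\leq1/25$, and let $\Vert\hat K-K\Vert\leq\epsilon/\sqrt{L\kappa}$ with $\epsilon\leq1/10$. Then the following assertions hold.
\begin{itemize}
\item[(a)] The gain $\hat K$ is stabilizing.
\item[(b)] Let $\xi_0$ be the last window of a trajectory of (\ref{sys}) on $t<0$ with finite energy $E=\sum_{t<0}\Vert w_t\Vert^2$. Then
\begin{equation}\label{main}
J(\xi_0,\hat K)-J^*(\xi_0)\leq\big(200\,\theta^2\lambda^2+6\epsilon^2\big)\big(E+J^*(\xi_0)\big).
\end{equation}
\item[(c)] If $\mathrm{im}(\Xi^{ex})=\mathcal V$ and $s\geq\delta/\sigma$, with $\sigma$ as in Lemma \ref{le1}(b), then (\ref{main}) holds for every $\xi_0\in\mathcal V$ with $E=\Vert\xi_0\Vert^2$.
\end{itemize}
In particular, the weight $\beta=\gamma/s$ gives $\theta=7\gamma s$.
\end{theorem}

The proof studies the $d\times m$ transfer matrix $\mathsf G:=\Theta\mathsf M$. The closed loop is stable if $\mathsf G^u$ has a stable inverse. We show that $\mathsf G$ is close to a constant isometry.

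\begin{lemma}\label{le6}
If $\theta\lambda^2\leq1/25$, then
\[
\sigma_{\min}(G_0^u)^2\geq1-\theta,\qquad\Vert\mathsf G-G_0\Vert_\infty\leq3\sqrt\theta\,\lambda,\qquad\Vert\mathsf G^y\Vert_\infty\leq\tfrac72\sqrt\theta\,\lambda,
\]
and $(\mathsf G^u)^\HH\mathsf G^u\succeq\frac12I$ on the unit circle.
\end{lemma}
\begin{proof}
\emph{Step 1: the constant term.} For every vector $a$, the window $v(\omega)\mathsf M(e^{\jj\omega})a$ is sinusoidal. Since $\mathsf M^\HH\mathsf M=I$, Lemma \ref{le3}(a) gives
\begin{equation}\label{iso}
I\preceq\mathsf G^\HH\mathsf G=\mathsf M^\HH\Phi\mathsf M\preceq(1+3\beta s^2)I .
\end{equation}
Take $\xi_0=0$ and any $u_0$. Let $w$ be the sequence for which $\Theta w$ equals $[(\Theta_{uu}u_0)^\top,0]^\top$ at $t=0$ and vanishes afterwards. Its first input is $u_0$, and $\mathcal J(0,w)=\Vert\Theta_{uu}u_0\Vert^2$. By Lemma \ref{le3}(b) and (\ref{pyth}),
\[
u_0^\top\Lambda u_0\leq(1+4\gamma^2/\beta)\Vert\Theta_{uu}u_0\Vert^2 .
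\]
Thus $G_0^u=\Theta_{uu}\Lambda^{-1/2}$ satisfies $\sigma_{\min}(G_0^u)^2\geq1-4\gamma^2/\beta$. Since (\ref{iso}) implies $G_0^\top G_0\preceq(1+3\beta s^2)I$, it follows that $\Vert G_0^y\Vert^2\leq\theta$.

\emph{Step 2: the Hankel norm.} For $\xi_0\in\mathcal V$, Lemma \ref{le3}(b) gives $\mathcal J^*(\xi_0)\geq(1-4\gamma^2/\beta)J^*(\xi_0)$. Applying (\ref{square}) to the optimal continuation $w^*$ yields
\begin{equation}\label{resid}
\sum_{t\geq0}\Vert(\Theta w^*)_t\Vert^2\leq\frac{4\gamma^2}\beta J^*(\xi_0)+\mathcal P(\xi_0,w^*).
\end{equation}
Let $q$ have finite support in $t<0$. Then $\mathsf Mq$ is a trajectory on $\mathbb Z$ of norm $\Vert q\Vert$, and its part on $t\geq0$ is optimal. By (\ref{resid}) and Lemma \ref{le3}(a), $\sum_{t\geq0}\Vert(\mathsf Gq)_t\Vert^2\leq\theta\Vert q\Vert^2$.

Convolve the function from Lemma \ref{Nehari} with $\sum_{k=1}^{k_0}e^{-\jj k\omega}$. This kernel is bounded by $\min(k_0,\pi/|\omega|)$ on $[-\pi,\pi]$, so its mean modulus is at most $1+\ln k_0$. Hence, for every $k_0\geq1$,
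\begin{equation}\label{head}
\Big\Vert\sum_{k=1}^{k_0}G_kz^{-k}\Big\Vert_\infty\leq\sqrt\theta\,(1+\ln k_0).
\end{equation}

\emph{Step 3: the tail.} Along an optimal trajectory, Lemma \ref{le3}(c) gives
\[
J^*(\xi_t)-J^*(\xi_{t+L})=\Vert\xi_{t+L}\Vert^2\geq\gamma^{-2}J^*(\xi_{t+L}).
\]
The impulse response of $\mathsf M$ is optimal from time $1$ on. Since $\gamma\geq1$ and $\beta\geq4\gamma^2$, every unit vector $a$ satisfies
\[
\sum_{k>iL}\Vert M_ka\Vert^2\leq(1+\gamma^{-2})^{-i}\leq e^{-2i/\beta}.
\]
The factor $\Theta$ has degree less than $L$ and norm at most $\sqrt\kappa$. Therefore $\Vert G_k\Vert\leq\sqrt\kappa\,e^{-i/\beta}$ for $k\geq(i+1)L$. Take $i_0:=\lceil2\beta\lambda\rceil$ and $k_0:=(i_0+1)L$. Then
\[
\sum_{k>k_0}\Vert G_k\Vert\leq2\beta L\sqrt\kappa\,e^{-i_0/\beta}\leq\frac{2\sqrt\kappa}{L\beta}\leq\frac2{\sqrt\beta}\leq\sqrt\theta .
\]
Since $L\beta\geq8$, we have $k_0\leq(L\beta)^2$. Together with (\ref{head}), this gives $\Vert\mathsf G-G_0\Vert_\infty\leq\sqrt\theta(2+2\lambda)\leq3\sqrt\theta\lambda$.

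Step 1 now gives $\Vert\mathsf G^y\Vert_\infty\leq\frac72\sqrt\theta\lambda\leq0.7$. By (\ref{iso}), $(\mathsf G^u)^\HH\mathsf G^u\succeq(1-0.49)I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take any $x_0$ and $\xi_0$. Let $w^*$ be the optimal trajectory from $x_0$, preceded by $\xi_0$, and put $f_t:=(\Theta w^*)_t$ for $t\geq0$. By Lemma \ref{le2}, the law $u_t=\hat K\xi_t$ is equivalent to
\[
(\Theta^uw)_t=\Theta_{uu}(\hat K-K)\xi_t .
\]
Here $\Vert\Theta_{uu}(\hat K-K)\Vert\leq\epsilon/\sqrt L$, and each sample lies in at most $L$ windows. Substituting (\ref{M}) therefore gives
\begin{equation}\label{loop}
(\mathsf G^u-\mathsf E)q=\tilde f-f^u,\qquad\Vert\mathsf E\Vert_\infty\leq\epsilon,\qquad\Vert\tilde f\Vert^2\leq\epsilon^2(\Vert\xi_0\Vert^2+x_0^\top P^*x_0),
\end{equation}
with $\mathsf E$ stable. By Lemma \ref{le6}, $\mathsf G^u-\mathsf E$ is within $0.7$ of $G_0^u$. Moreover $\sigma_{\min}(G_0^u)\geq0.99$, because $\theta\leq1/100$. Hence $\mathsf G^u-\mathsf E$ has a stable inverse, $q$ is square summable, and $(x_t,\xi_t)\to0$. This proves (a).

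For (b) and (c), put $\Delta^2:=\theta(E+J^*(\xi_0))$. In both cases $\Vert\xi_0\Vert^2\leq E$ and
\[
\mathcal P(\xi_0,w^*)\leq3\beta s^2(E+J^*(\xi_0)).
\]
In case (b), this is Lemma \ref{le3}(a) for the past followed by $w^*$. In case (c), it follows from $\zeta^\top W\zeta\leq3s^2\Vert\zeta\Vert^2$ on $\mathcal V$. With (\ref{resid}), we obtain $\Vert f\Vert\leq\Delta$ and $\mathcal P(\xi_0,w^*)\leq\Delta^2$.

The optimality of $w^*$ gives a better bound for $f^u$. Let $q^0:=-(\mathsf G^u)^{-1}f^u$, so that $\Vert q^0\Vert\leq\sqrt2\Vert f^u\Vert$. Apply (\ref{square}) to $w^*+\alpha\mathsf Mq^0$ and compare the terms that are linear in $\alpha$. Since $w^*$ is orthogonal to $\mathsf Mq^0$, only the cross term of the penalty remains on the left. The Cauchy--Schwarz inequality and Lemma \ref{le3}(a) give
\[
|\langle f,\mathsf Gq^0\rangle|\leq\mathcal P(\xi_0,w^*)^{1/2}\,\mathcal P(0,\mathsf Mq^0)^{1/2}\leq\Delta\sqrt\theta\,\Vert q^0\Vert .
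\]
On the other hand, $\langle f,\mathsf Gq^0\rangle=-\Vert f^u\Vert^2+\langle f^y,\mathsf G^yq^0\rangle$. Therefore
\[
\Vert f^u\Vert^2\leq\Delta\big(\sqrt\theta+\tfrac72\sqrt\theta\lambda\big)\Vert q^0\Vert\leq4\sqrt{2\theta}\,\lambda\Delta\Vert f^u\Vert ,
\]
that is, $\Vert f^u\Vert^2\leq32\theta\lambda^2\Delta^2$. Since $1/\sqrt2-\epsilon\geq0.6$, equation (\ref{loop}) yields
\[
\Vert q\Vert^2\leq6\big(\Vert f^u\Vert^2+\Vert\tilde f\Vert^2\big)\leq(192\,\theta^2\lambda^2+6\epsilon^2)(E+J^*(\xi_0)).
\]
By (\ref{pyth}), $\Vert q\Vert^2$ is the excess cost.
\end{proof}

\begin{remark}[Exact Data]
Suppose $(A,B)$ is controllable and the input is persistently exciting of order $L+n$. For $N=O(n)$ this is possible with $T=O(mn)$. Take $\beta$ polynomially large in $\gamma L/\epsilon$, $s=\gamma/\beta$ and $\delta\leq\sigma s$, and round the record so that (\ref{noise}) holds. Theorem \ref{thm2}(c) then gives excess cost at most $7\epsilon^2(\Vert\xi_0\Vert^2+J^*(\xi_0))$ for every $\xi_0\in\mathcal V$. The bit length $b$ in Theorem \ref{thm1} is logarithmic in $d$, $T$, $\gamma$, $1/\sigma$, $1/\epsilon$ and the magnitude of the record.
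\end{remark}

\subsection{Lower Bounds}
\begin{theorem}\label{thm3}
Fix $N\geq1$, $\gamma\geq48$ and $s>0$, and put $\delta=s/2$. There are two plants satisfying Assumption \ref{as1} and one record satisfying (\ref{noise}) for both, such that $\gamma$ is a robustness constant and $s$ is a noise-to-excitation ratio for both, and the following assertions hold.
\begin{itemize}
\item[(a)] If $\gamma s\geq32$, no finite-dimensional LTI controller stabilizes both plants.
\item[(b)] If $\gamma s<32$, the plants share a past of finite energy $E$ after which every deterministic causal controller has, on one of them,
\[
J-J^*\geq\frac{\gamma^2s^2}{12000}\,(E+J^*).
\]
\end{itemize}
\end{theorem}
\begin{proof}
For $0<|a|\leq1$, consider $x_{t+1}=2x_t+au_t$, $y_t=x_t$. The pair
\[
\mathsf R=[-az^{-1},\,1-2z^{-1}],\qquad\mathsf F=[-4z^{-1}/a,\,1+2z^{-1}]^\top
\]
satisfies $\mathsf R\mathsf F=1$ and gives the robustness constant $16/|a|$.

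Let $w^a$ be the signal of length $2L$ with $w_{L-1}=(1,0)$, $w_L=(-2,a)$ and all other samples zero. It is a trajectory of this plant. For $g_t=e^{\jj(L-1-t)\omega}$, $0\leq t\leq L$, we have
\[
\mathcal H_L(w^a)g=v(\omega)\,[1-2e^{-\jj\omega},\,ae^{-\jj\omega}]^\top .
\]
This vector spans the sinusoidal windows at frequency $\omega$. Its norm is at least $\sqrt L\geq\Vert g\Vert/2$. Thus $s=2\delta$ is a noise-to-excitation ratio. Also $\Vert\mathcal H_L(w^a)-\mathcal H_L(w^{a'})\Vert=|a-a'|$. Put $a_0:=16/\gamma\leq1/3$.

For (a), take the plants $a=\pm a_0$ and the record $w^0$. This is allowed because $a_0\leq\delta$. Write the transfer function of a controller as $n_c/d_c$, where $d_c$ is its characteristic polynomial. The closed-loop polynomial $(z-2)d_c(z)-an_c(z)$ is monic, and it is nonpositive at $z=2$ for one sign of $a$. It then has a root in $[2,\infty)$.

For (b), take the plants $a=a_0$ and $a=a_0+s\leq3a_0$, and the record $w^{a_0+\delta}$. They share the past $u_t=0$, $y_t=2^t$, which has $E=1/3$ and $x_0=1$. A controller therefore applies the same $u_0$ to both.

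The scalar Riccati equation shows that the optimal closed-loop pole $\rho\in(0,1/2]$ satisfies $\rho+1/\rho=(5+a^2)/2$, and that
\[
\Lambda=2/\rho\in[4,3+\sqrt5],\qquad K_x^*=-(2-\rho)/a,\qquad J^*=(\Lambda-1)/a^2 .
\]
Hence $|d\rho/da|\leq a/3$ and $dK_x^*/da\geq3/(2a^2)-1/3\geq1/a^2$. The two optimal gains differ by at least $s/(3a_0^2)$. By (\ref{pyth}), one plant has excess cost at least $\Lambda(u_0-K_x^*)^2\geq s^2/(9a_0^4)$. Since $E+J^*\leq5/a_0^2$, the ratio is at least $s^2/(45a_0^2)=\gamma^2s^2/11520$.
\end{proof}

\subsection{Further Discussions}
(i) The balanced weight $\beta=\gamma/s$ needs only upper bounds on the two constants. If none is known, one can take $\beta=1/\delta$. For fixed exact data as in Lemma \ref{le1}(b), the bound $\theta^2\lambda^2$ is then $O(\delta^2\ln^2(1/\delta))$ as $\delta\to0$.

(ii) Theorem \ref{thm2}(b) measures an initial condition by the energy of a past that produces it. It says little about the cost from a state that is very hard to reach, since such a state may leave almost no trace in the record. Stability holds from all states, and assertion (c) covers all histories in $\mathcal V$ when the data resolve them.

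(iii) The errors affect the record, while the cost is that of the noise-free plant. We make no claim of optimality for the linear quadratic Gaussian problem. We have also not optimized the polynomial in Theorem \ref{thm1} or tested the algorithm numerically.

\section{Examples}\label{sec6}
This section evaluates $\gamma$ and $s$ analytically for two families of plants of arbitrary order. In both, the excitation $r_t$ is the $i$-th unit vector at $t=2Li-1$, $i=1,\dots,m$, and is zero otherwise. The record has length $T=2L(m+1)-1$. Then $\mathcal H_{2L}(r)$ is a permutation matrix, so $\sigma_r=1$.

\begin{example}[Exponentially Ill-Conditioned Data]\label{ex1}
Fix $m$ and $p$. Consider any minimal plant with $\Vert A\Vert\leq1/2$ and $\Vert B\Vert,\Vert C\Vert\leq1$, excited from rest by $u=r$. Take $N=10n$.

Let $\chi(z)=\det(I-z^{-1}A)$. Cauchy's estimate on $|z|=2/3$ bounds the coefficient of $z^{-k}$ in $1/\chi$ by $4^n(2/3)^k$. Let $\pi$ be $\chi$ times the truncation of $1/\chi$ at degree $9n$. Then $|\pi-1|\leq2\cdot6^n(2/3)^{9n}<1/3$ on $|z|\geq1$. By the Cayley--Hamilton theorem,
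\[
\mathsf R=\pi\,[-C(zI-A)^{-1}B,\,I],\qquad\mathsf F=[0,I]^\top/\pi
\]
satisfy (i) and (ii) of Definition \ref{def1}. Hence $\gamma=5$ is a robustness constant. Lemma \ref{le1}(c) gives $s=\sqrt2(\delta+2^{2-L}\sqrt{LT})$. For large $n$, Theorem \ref{thm2} therefore applies with errors $\delta$ of order $1/\ln^2n$. For inverse polynomial $\delta$ and $\epsilon$, the gain is computed in $n\cdot\poly(\log n)$ bit operations.

In contrast, let $k=\lceil n/m\rceil-1$. Every state of the experiment lies within $2^{1-k}$ of $\mathrm{im}[B,\dots,A^{k-1}B]$, which has dimension less than $n$. Every observability matrix has norm at most $2/\sqrt3$. For any depth $L'$ with $\ell\leq L'\leq L$, the exact data matrix has rank $mL'+n$ but is within $5\cdot2^{-n/m}\sqrt T$ of a matrix of lower rank. A rank decision on these data thus needs exponentially small errors.
\end{example}

\begin{example}[Many Unstable Modes]
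For $n\geq2$, consider $y_t=2y_{t-n}+u_{t-1}$, all of whose $n$ modes are unstable. With $N=n$, the pair
\[
\mathsf R=[-z^{-1},\,1-2z^{-n}],\qquad\mathsf F=[-2z^{-(n-1)},\,1]^\top
\]
shows that $\gamma=8$ is a robustness constant. Suppose the record is taken under $u_t=-2y_{t-n+1}+r_t$, a feedback that the algorithm need not know. Then $\tau=0$ in Lemma \ref{le1}(c), so $s=3\sqrt2\,\delta$. The same noise tolerance and running time follow.
\end{example}

\section{Conclusion}\label{sec7}
For stabilizable and observable plants with positive definite weights, a nearly optimal output feedback LQR controller can be computed from a sufficiently exciting noisy record in time nearly linear in its length. The tolerated noise and the excess cost are governed by the product $\gamma s$, and both bounds are optimal in the worst case up to logarithmic factors. The method keeps the redundant history and replaces the rank decision by a penalty. It remains open whether the logarithmic factors can be removed, and whether a similar construction solves the linear quadratic Gaussian problem.

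\end{document}
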